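# Prices in Microgrids With Dynamic Loads Can Recur on Any Set of Density Zero When a Set Point Lies at a State Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how often locational prices can be nonzero in a radial microgrid with linear dynamic loads, negative definite concave utilities, constant supplies, and a positive deliverable surplus. Salehi, Chen, Petersen, Ratnam and Shi stated that prices vanish after a finite time whenever the initial state can be steered asymptotically to the set point. We show that this can fail when the set point lies at a state limit, which their hypotheses permit, and we find the sharp replacement. From such an initial state, prices are nonzero at only $o(T)$ steps of a horizon of length $T$. Conversely, we construct one fixed load with 46 states, quadratic utility and linear consumption that realizes every pattern this bound allows. For each set $E$ of positive integers of density zero, some steerable initial state makes the equilibrium prices nonzero exactly at the times in $E$, for all sufficiently long horizons. Finally, we prove that finite-time decay does hold if the set point can be approached at finite cost. This covers all microgrids in which each load has an interior set point or a scalar state.

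## I. Introduction

In a local energy market, the price at a node measures how scarce energy is there. Li [2] defined a competitive equilibrium for a distribution network with voltage constraints and static loads. Salehi et al. [1] extended it to loads with linear dynamics and with bounds on their states and inputs. A further extension to coupled grid objectives appears in [3].

With dynamic loads, one expects scarcity to be temporary. If the network has a surplus when all loads are at their set points, then energy should become free once the loads have settled. This was shown in [4] for an infinite-horizon market without voltage constraints or local bounds. Theorem 2 of [1] states it for microgrids, for long horizons and every initial state that can be steered asymptotically to the set point.

Similar statements are classical in optimal control. The constraints of a linear quadratic regulator become inactive after a finite time if the origin is interior to the constraint set and the optimal cost is finite [5], [6]. Turnpike theorems bound the time that optimal trajectories spend away from a steady state [7]. Li and Guglielmi [8] treat steady states on the boundary of the constraints, under a quantitative stabilizability condition on the initial states. Constrained linear systems are also known to pose hard decision problems [9], [10]. To our knowledge, these works do not determine what optimal trajectories, or their prices, can do when the set point is on the boundary and is only known to be asymptotically reachable. That is the generality in which [1, Theorem 2] is stated.

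We settle this case, keeping the hypotheses of [1] on utilities, supplies and initial states. Our contributions are the following.

- We prove that prices are nonzero at $o(T)$ of the $T$ time steps.
- We construct a fixed load, with its set point at its state limits, for which any prescribed set of positive integers of density zero is exactly the set of times with nonzero prices. Only the initial state depends on the set. Hence [1, Theorem 2] is false as stated, and the bound $o(T)$ cannot be improved.
- We recover finite-time decay when some admissible trajectory has finite cost, and in particular when each load has an interior set point or a scalar state.

The construction uses two familiar devices. An infinite sequence is stored in the digits of one real number, as in analog computation [11], and points are lifted to a parabola so that they become extreme. It is related in spirit to the theorem of Boldrin and Montrucchio [12] that convex optimal growth problems can generate arbitrary smooth dynamics. That theorem uses strong discounting and a tailored utility, whereas our utility is a fixed undiscounted sum of squares.

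Section II recalls the model. Section III proves the upper bounds, constructs the load, and derives its prices. Section IV works out two examples, and Section V concludes.

## II. Problem Formulation

### A. Microgrids With Dynamic Loads

We use the model of [1] with constant supplies. Prosumers are indexed by $\mathcal N=\{1,\dots,n\}$, and time steps of length $\Delta$ by $\mathcal T=\{0,\dots,T-1\}$. Prosumer $i$ has net supply $a_i$ and a load satisfying

$$
x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad \underline x_i\le x_i(t)\le\overline x_i,\qquad \underline u_i\le u_i(t)\le\overline u_i,\qquad t\in\mathcal T. \tag{1}
$$

The load consumes energy $h_i(u_i(t))$. It yields a running utility $f_i(x_i(t),u_i(t))$ and a terminal utility $\Phi_i(x_i(T))$. We drop the index $i$ to stack quantities over prosumers, and $\|\cdot\|$ is the Euclidean norm.

In the LinDistFlow model [13], the vector of power injections must belong to

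$$
\mathcal P=\{p\in\mathbb R^n:\ \mathbf 1^\top p=0,\ \ \underline v\le Rp\le\overline v\},
$$

where $R$ is the symmetric voltage sensitivity matrix of the radial network. The consumption vectors that the network can serve form the polyhedron

$$
\mathcal H=\{h\in\mathbb R^n:\ p\Delta\le a-h\ \text{ for some }p\in\mathcal P\}.
$$

Decreasing an entry of a vector in $\mathcal H$ keeps it in $\mathcal H$.

A trajectory is *admissible* if it satisfies (1) and $h(u(t))\in\mathcal H$ at every step. Its *cost*, the negative of the social welfare, is

$$
J_T=\sum_{t\in\mathcal T}\ell(x(t),u(t))+\phi(x(T)),\qquad \ell=-\sum_i f_i,\quad \phi=-\sum_i\Phi_i .
$$

The maximal invariant set $X_{\max}$ of [1] consists of the initial states from which some infinite admissible trajectory satisfies $x(t)\to0$.

**Assumption 1.** (i) Each $f_i$ and $\Phi_i$ is concave, vanishes at the origin, and is negative elsewhere. (ii) Each $h_i$ is convex and $h_i(0)=0$. (iii) The bounds in (1) are finite and are satisfied by the origin, which we call the *set point*. (iv) $0\in\operatorname{int}\mathcal H$.

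Item (iv) is what we mean by a positive deliverable surplus. It follows from [1, Assumption 2], which requires $D:=\sum_i a_i>0$ and that the injection $(a-\frac Dn\mathbf 1)/\Delta$ strictly satisfies the voltage limits. Indeed, these conditions give $\frac Dn\mathbf 1\in\mathcal H$.

### B. Competitive Equilibrium

**Definition 1** (as in [1]). Prices $\lambda^*(t)$, inputs $u^*(t)$ and injections $p^*(t)$, $t\in\mathcal T$, form a *competitive equilibrium* if the following hold.

(i) For each $i$, the pair $(u_i^*,p_i^*)$ maximizes
$$\sum_{t\in\mathcal T}\big[f_i(x_i(t),u_i(t))+\lambda_i^*(t)p_i(t)\Delta\big]+\Phi_i(x_i(T))$$
subject to (1) and $p_i(t)\Delta\le a_i-h_i(u_i(t))$.

(ii) $p^*(t)\in\mathcal P$ for all $t$.

(iii) $\lambda^*(t)=\alpha(t)\mathbf 1+R(\underline\xi(t)-\overline\xi(t))$, where $\alpha(t)\in\mathbb R$ and the multipliers $\underline\xi(t),\overline\xi(t)\ge0$ vanish wherever the corresponding voltage limit is not binding.

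We call step $t$ *scarce* if $\lambda^*(t)\neq0$. A set $E$ of positive integers has *density zero* if $|E\cap[1,T]|=o(T)$.

In these terms, [1, Theorem 2] says the following. If [1, Assumption 2] holds, $x(0)\in X_{\max}$, and $T$ is large, then there is $\bar T(x(0))<T$ such that no step $t\ge\bar T(x(0))$ is scarce.

### C. Motivating Example (EV Charging)

The set point is not required to be interior to the bounds, and in applications it often is not. In the electric vehicle (EV) model of [1], the desired state of charge is 85% of the battery capacity, which is also its upper limit. Once the state is measured from its target, the set point lies at a state limit. We will see that this is harmless for scalar loads such as this one, but not for loads in general.

## III. Main Results

### A. Prices & Consumption

We begin with two standard facts, which need no constraint qualification.

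**Proposition 1.** Every competitive equilibrium minimizes $J_T$ among admissible trajectories. If $h(u^*(t))\in\operatorname{int}\mathcal H$, then $\lambda^*(t)=0$.

*Proof.* For $p\in\mathcal P$, Definition 1(iii) gives

$$
\lambda^*(t)^\top p\ \ge\ \underline\xi(t)^\top\underline v-\overline\xi(t)^\top\overline v=\lambda^*(t)^\top p^*(t). \tag{2}
$$

Compare each prosumer's equilibrium payoff with its payoff along any admissible trajectory. Summing over $i$ and using (2) proves the first claim.

The payoffs in Definition 1(i) are bounded above, so $\lambda^*(t)\ge0$. Moreover, $p_i^*(t)\Delta=a_i-h_i(u_i^*(t))$ whenever $\lambda_i^*(t)>0$. Thus, for $h\in\mathcal H$ with an associated $p\in\mathcal P$,

$$
\lambda^*(t)^\top h\le\lambda^*(t)^\top(a-p\Delta)\le\lambda^*(t)^\top(a-p^*(t)\Delta)=\lambda^*(t)^\top h(u^*(t)).
$$

A linear function that attains its maximum over $\mathcal H$ at an interior point is zero. ∎

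### B. Decaying Prices

The next theorem shows how much of the decay statement is true. Its proof follows the usual turnpike comparison argument [7].

**Theorem 1.** Let Assumption 1 hold and let $x(0)\in X_{\max}$.

(i) The number of scarce steps is $o(T)$ as $T\to\infty$, uniformly over competitive equilibria.

(ii) Suppose some infinite admissible trajectory from $x(0)$ has $\sum_t\ell(x(t),u(t))<\infty$. Then there is $\bar T$, independent of $T$, such that no competitive equilibrium has a scarce step $t\ge\bar T$.

(iii) The hypothesis of (ii) holds if, for each prosumer, either the origin is interior to its state and input bounds or its state is scalar.

*Proof.* The functions $f_i,\Phi_i,h_i$ are locally Lipschitz, being finite and concave or convex. By Assumption 1(iv), there is $\varrho>0$ such that $h(u)\in\operatorname{int}\mathcal H$ whenever $\|u\|<\varrho$. By Proposition 1, compactness of the bounds, and negative definiteness, there is $\kappa>0$ such that

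$$
t\text{ is scarce}\ \Longrightarrow\ \ell(x^*(t),u^*(t))\ge\kappa. \tag{3}
$$

(i) Take an admissible trajectory with $x(t)\to0$, so that $B_iu_i(t)\to0$. Let $\tilde u_i(t)$ be the input of least norm that satisfies the input bounds and $B_i\tilde u_i(t)=B_iu_i(t)$.

Hoffman's bound [14] states that the distance from a point to a nonempty polyhedron is at most a constant times its constraint violation, with a constant independent of the right-hand sides. Applied to the origin, it gives $\|\tilde u_i(t)\|\le C\|B_iu_i(t)\|\to0$.

Replacing $u(t)$ by $\tilde u(t)$ for all large $t$ therefore preserves admissibility. We obtain a *reference trajectory* with $(x(t),u(t))\to0$, whose cost is $J_T=o(T)$. By Proposition 1 and (3), the number of scarce steps is at most $J_T/\kappa$.

(ii) Let $V_N$ be the minimum of $\sum_{t<N}\ell$ over admissible $N$-step trajectories from $x(0)$. Then $V_N$ increases to a finite limit $V$. By compactness and a diagonal argument, the minimizers have a subsequential limit $(\hat x,\hat u)$. This is an infinite admissible trajectory with $\sum_t\ell\le V$. Hence $\hat x(t)\to0$ and $\phi(\hat x(t))\to0$.

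For $T>N$, every equilibrium satisfies

$$
\sum_{t=N}^{T-1}\ell(x^*(t),u^*(t))\le V+\phi(\hat x(T))-V_N .
$$

Choose $N=\bar T$ so that the right-hand side is less than $\kappa$ for all $T>\bar T$, and apply (3).

(iii) Choose $t_0$ so that the reference trajectory has $\|u_i(t)\|\le\varrho/(2n)$ for all $i$ and all $t\ge t_0$. For each $i$, we modify it after $t_0$ so that it decays exponentially and still satisfies this inequality and (1). The resulting trajectory is admissible, and its cost is finite by the Lipschitz property.

Suppose first that the origin is interior to the bounds of prosumer $i$. The states that some unconstrained input steers asymptotically to zero form a subspace, on which a linear feedback is exponentially stabilizing. The reference trajectory lies in this subspace. We switch to the feedback once $x_i(t)$ is small enough.

Now suppose that $x_i$ is scalar. If $x_i(t)=0$ for some $t\ge t_0$, we apply zero input from then on. Otherwise, there are $t_0\le t_1<t_2$ with $\theta:=x_i(t_2)/x_i(t_1)\in(0,\frac12]$. We repeat the segment from $t_1$ to $t_2$, scaled successively by $\theta,\theta^2,\dots$. The bounds are preserved because they are convex and contain the origin. ∎

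### C. A Programmable Load

We now construct the load that makes Theorem 1(i) sharp. It has two branches, and its initial content can be divided between them only at the first step. Afterwards, the state limits force each branch to grow or shrink according to a schedule stored in the initial state.

For $\eta,\theta\in\mathbb R$ and $c=(c_0,c_1,c_2)^\top\in\mathbb R^3$, define

$$
b(\eta)=\big((1-\eta)^2,\ 2\eta(1-\eta),\ \eta^2\big)^\top,\qquad \sigma(c)=c_0+c_1+c_2,
$$

$$
Q_\theta(c)=\theta^2c_0+\theta(\theta-1)c_1+(\theta-1)^2c_2 .
$$

Then $\sigma(b(\eta))=1$ and $Q_\theta(b(\eta))=(\theta-\eta)^2$. For $c\ge0$, inspection of the three coefficients gives

$$
-\tfrac14\sigma(c)\le Q_\theta(c)\le\sigma(c)\qquad\text{if }0\le\theta\le1, \tag{4}
$$

$$
Q_\theta(c)\ge100\,\sigma(c)\qquad\text{if }\theta\le-10\text{ or }\theta\ge11. \tag{5}
$$

The entries of $b$ form a basis of the polynomials of degree at most two. Hence, for $j=0,\dots,5$, there is a unique matrix $S_j$ such that

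$$
S_j\,b(\eta)=b\Big(\frac{11j+\eta}{56}\Big)\qquad\text{for all }\eta .
$$

It is rational and invertible. The identities

$$
\sigma(S_jc)=\sigma(c),\qquad 56^2\,Q_\theta(S_jc)=Q_{56\theta-11j}(c) \tag{6}
$$

hold for $c=b(\eta)$, and therefore for all $c$ by linearity. Let $(\gamma_j^1,\gamma_j^2)$, $j=0,\dots,5$, list the six pairs in $\{\frac12,1,2\}\times\{\frac12,1\}$.

**Definition 2.** The *programmable load* has a state in $\mathbb R^{46}$ and an input in $\mathbb R^{34}$. The state consists of a scalar $y$ and vectors $w,e^k,z_j^k\in\mathbb R^3$, for $k=1,2$ and $j=0,\dots,5$. The input consists of a scalar $u^0$ and vectors $\nu,\nu_j^k\in\mathbb R^3$, for $k=1,2$ and $j=1,\dots,5$. Writing $M_k(t)=\sum_{j=0}^5\sigma(z_j^k(t))$ for the content of branch $k$, the dynamics are

$$
\begin{aligned}
&w(t+1)=0,\qquad e^1(t+1)=\nu(t),\qquad e^2(t+1)=w(t)-\nu(t),\\
&z_j^k(t+1)=\nu_j^k(t),\qquad j=1,\dots,5,\\
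&z_0^k(t+1)=S_0^{-1}\Big(e^k(t+1)+\sum_{j=0}^5\gamma_j^kz_j^k(t)-\sum_{j=1}^5S_j\nu_j^k(t)\Big),\\
&y(t+1)=3M_1(t)-u^0(t).
\end{aligned} \tag{7}
$$

The entries of $w,e^k,z_j^k$ are restricted to $[0,2]$. The state $y$ and all input entries are restricted to $[-5,5]$.

After substituting for $e^k(t+1)$, this is a system of the form (1) with rational matrices. The equations for $z$ say that

$$
\sum_{j=0}^5S_jz_j^k(t+1)=e^k(t+1)+\sum_{j=0}^5\gamma_j^kz_j^k(t), \tag{8}
$$

and the inputs $\nu_j^k$ can select any solution of (8).

**Definition 3.** A *program* is a pair of sequences $s_1,s_2:\{1,2,\dots\}\to(0,1]$ such that $s_1(1)=s_2(1)$ and

$$
s_1(t+1)/s_1(t)\in\{\tfrac12,1,2\},\qquad s_2(t+1)/s_2(t)\in\{\tfrac12,1\}.
$$

Let $j_t$ be the index with $s_k(t+1)=\gamma^k_{j_t}s_k(t)$ for $k=1,2$, and put

$$
\eta_t=\sum_{r\ge0}\frac{11\,j_{t+r}}{56^{\,r+1}}\in[0,1],\qquad\text{so that}\qquad 56\eta_t=11j_t+\eta_{t+1}.
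$$

The *initial state of the program* has $w(0)=s_1(1)\,b(\eta_1)$ and all other entries zero.

From this state there are two *pure trajectories*, one for each $k$. Pure trajectory $k$ has $u^0\equiv0$ and

$$
e^k(1)=w(0),\qquad z^k_{j_t}(t)=s_k(t)\,b(\eta_{t+1})\quad(t\ge1), \tag{9}
$$

with all other entries of $e$ and $z$ equal to zero. It satisfies (8) because $S_{j_t}b(\eta_{t+1})=b(\eta_t)$. It also satisfies all the bounds, since $b(\eta)\in[0,1]^3$ for $\eta\in[0,1]$ and $0\le y\le3$.

The following proposition is the key step. It shows that no choice of inputs can move the content of a branch far from its program, even at the end of a finite horizon.

**Proposition 2.** Consider any trajectory of (7) that starts from the initial state of a program and satisfies the state bounds for $t\le T-1$, where $T\ge2$. Let $\mu_k(t)=M_k(t)/s_k(t)$. Then $\mu_1(1),\mu_2(1)\ge0$, $\mu_1(1)+\mu_2(1)=1$, and

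$$
|\mu_1(t)-\mu_1(1)|+|\mu_2(t)-\mu_2(1)|\le0.01,\qquad 1\le t\le T-1 .
$$

*Proof.* For $2\le t\le T-1$, the vectors $e^1(t),e^2(t)$ are nonnegative and sum to $w(t-1)=0$, so both vanish. Put $c^k(t)=\sum_jS_jz_j^k(t)$. By (6), $\sigma(c^k(t))=M_k(t)$. By (8),

$$
c^k(1)=e^k(1),\qquad c^k(t+1)=\sum_j\gamma_j^kz_j^k(t)\quad(1\le t\le T-2). \tag{10}
$$

In particular, $c^k(t)\ge0$ for $1\le t\le T-1$, and $c^1(1)+c^2(1)=w(0)$. This proves the claims about $\mu_k(1)$.

Define

$$
q_k(t)=\frac{Q_{\eta_t}(c^k(t))}{s_k(t)},\qquad \omega_k(t)=\frac1{s_k(t)}\sum_{j\ne j_t}\sigma(z_j^k(t)).
$$

Thus $\omega_k(t)\ge0$ is the normalized content that does not follow the program at step $t$.

Let $1\le t\le T-2$. The number $56\eta_t-11j$ equals $\eta_{t+1}$ when $j=j_t$. For $j\neq j_t$, it is at most $-10$ or at least $11$. Hence (5) and (6) give

$$
56^2q_k(t)\ \ge\ \frac{Q_{\eta_{t+1}}(z^k_{j_t}(t))}{s_k(t)}+100\,\omega_k(t).
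$$

Since $\gamma_j^k/\gamma_{j_t}^k\in[\frac14,4]$, it follows from (4) and (10) that

$$
q_k(t+1)\ \le\ \frac{Q_{\eta_{t+1}}(z^k_{j_t}(t))}{s_k(t)}+4\,\omega_k(t),\qquad |\mu_k(t+1)-\mu_k(t)|\le3\,\omega_k(t).
$$

Combining the two inequalities for $q_k$ yields

$$
q_k(t+1)\le56^2q_k(t)-96\,\omega_k(t). \tag{11}
$$

Let $q=q_1+q_2$ and $\Omega(t)=\sum_{\tau=1}^{t-1}(\omega_1(\tau)+\omega_2(\tau))$. We have $q(1)=Q_{\eta_1}(b(\eta_1))=0$. Because $56^2q\le q$ whenever $q\le0$, induction on (11) gives

$$
q(t)\le-96\,\Omega(t),\qquad 1\le t\le T-1.
$$

On the other hand, (4) and $c^k(t)\ge0$ give

$$
q(t)\ge-\tfrac14\big(\mu_1(t)+\mu_2(t)\big)\ge-\tfrac14\big(1+3\Omega(t)\big).
$$

Therefore $\Omega(t)\le1/381$. The sum to be bounded is at most $3\Omega(t)\le1/127<0.01$. ∎

**Remark 1.** Take $s_1=s_2=s$, where $s(t)$ tends to zero as slowly as we like. Pure trajectory 2 converges to the origin, yet every trajectory that respects the bounds has $M_1(t)+M_2(t)\ge0.99\,s(t)$. So, for one fixed linear system with box constraints, the fastest possible approach to the origin can be arbitrarily slow.

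### D. Recurring Prices

We now connect the load to a microgrid. Fix any radial network and constant supplies with $0\in\operatorname{int}\mathcal H$, and let

$$
\bar a=\max\{r:\ (r,0,\dots,0)^\top\in\mathcal H\}\in(0,D].
$$

Prosumer 1 owns the programmable load, with

$$
f_1(x,u)=-\|x\|^2-\|u\|^2,\qquad \Phi_1(x)=-\|x\|^2,\qquad h_1(u)=\bar a\,u^0. \tag{12}
$$

Every other prosumer is idle. It has the same utilities, $A_i=0$, $B_i=0$, $h_i\equiv0$, $x_i(0)=0$, and bounds $\pm1$. Assumption 1 holds, and the network constraint $h(u(t))\in\mathcal H$ reduces to $u^0(t)\le1$.

**Theorem 2.** Consider the microgrid just described, and let $E$ be any set of positive integers of density zero. There exist $x(0)\in X_{\max}$ and $T_0$ with the following property. For every $T\ge T_0$, a competitive equilibrium exists, and every competitive equilibrium satisfies

$$
\lambda^*(t)=0\quad\text{for }t\in\mathcal T\setminus E,\qquad\quad \frac{1.8}{\bar a}\le\lambda_1^*(t)\le\frac{2.1}{\bar a}\quad\text{for }t\in\mathcal T\cap E .
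$$

*Proof.* If $E$ is empty, take $x(0)=0$ and apply Proposition 1. Existence follows as in Step 2 below. Assume from now on that $E$ is nonempty. We will make branch 1 spike on $E$, and make branch 2 converge so slowly that it is the more expensive of the two.

*Step 1: the program.* Put $s_1(t)=2^{-\operatorname{dist}(t,E)}$. Then $s_1=1$ on $E$ and $s_1\le\frac12$ elsewhere, and consecutive ratios lie in $\{\frac12,1,2\}$. For each $K$, the set of times within distance $K$ of $E$ has density zero. Hence the averages of $s_1^2$ tend to zero, and

$$
\rho(t):=\sup_{N\ge t}\frac1N\sum_{\tau=1}^Ns_1(\tau)^2\in(0,1]
$$

is nonincreasing with limit zero.

Set $s_2(1)=s_1(1)$. Let $s_2(t+1)=s_2(t)/2$ if this value is at least $s_1(1)\rho(t)^{1/4}$, and let $s_2(t+1)=s_2(t)$ otherwise. By induction, $s_2(t)\ge s_1(1)\rho(t)^{1/4}$ for all $t$. Also $s_2(t)\to0$, since a positive limit would trigger another halving.

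Write $\Sigma_k(N)=\sum_{t=1}^Ns_k(t)^2$. Then $\Sigma_1(N)\le N\rho(N)$ and $\Sigma_2(N)\ge Ns_1(1)^2\rho(N)^{1/2}$. Thus

$$
s_2(t)\to0,\qquad \Sigma_2(N)/\Sigma_1(N)\to\infty. \tag{13}
$$

Let $x_1(0)$ be the initial state of this program. Both pure trajectories consume no energy, so they are admissible. Pure trajectory 2 has $y\equiv0$ and converges to zero. Hence $x(0)\in X_{\max}$.

*Step 2: existence.* Minimizing $J_T$ over inputs and injections is a feasible convex quadratic program. The minimum is attained because the admissible inputs form a compact set. All constraints are affine, so Lagrange multipliers exist without strict feasibility [15, Section 5.2.3]. Dualize the constraints $p(t)\in\mathcal P$. As in [1, Theorem 1], the Lagrangian separates into the problems of Definition 1(i), with prices of the form in Definition 1(iii). This gives a competitive equilibrium.

*Step 3: every equilibrium uses branch 1.* Consider pure trajectory 1, and note that $\|b(\eta)\|\le1$ on $[0,1]$. The terms $w(0)$, $e^1(1)$ and $\nu(0)$ contribute at most 3 to its cost. The states $z$ and the inputs $\nu_j^k$ contribute at most $\Sigma_1(T)$ each, and $y$ contributes at most $9\Sigma_1(T)$. Its cost is therefore at most

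$$
3+11\Sigma_1(T)\le14+11\Sigma_1(T-1).
$$

Now take any competitive equilibrium, and let $M_k$ and $\mu_k$ refer to its trajectory. Branch 2 has 18 entries, so $\|x_1^*(t)\|^2\ge M_2(t)^2/18$. Propositions 1 and 2 give

$$
\frac1{18}\big(\max\{\mu_2(1)-0.01,\,0\}\big)^2\,\Sigma_2(T-1)\le14+11\Sigma_1(T-1).
$$

By (13) and $\Sigma_1\ge s_1(1)^2$, there is $T_0$ such that $\mu_2(1)\le0.02$ whenever $T\ge T_0$. Then $\mu_1(1)\in[0.98,1]$, and Proposition 2 gives

$$
0.97\,s_1(t)\le M_1(t)\le1.01\,s_1(t),\qquad1\le t\le T-1. \tag{14}
$$

Also, $M_1(0)=0$.

*Step 4: the prices.* The input $u^0(t)$ affects only the state $y(t+1)$, which affects no other state. By Proposition 1, it minimizes

$$
(u^0)^2+(3M_1(t)-u^0)^2
$$

subject to $u^0\le1$ and the bounds on $u^0$ and $y$. Hence $u^0(t)=\min\{1,\frac32M_1(t)\}$. By (14), the bounds $\pm5$ on $u^0$ and $y$ are strictly satisfied.

In the problem of prosumer 1, we may therefore change $u^0(t)$ by a small $\delta$ of either sign, and change $p_1(t)\Delta$ by $-\bar a\delta$. The derivative of the payoff with respect to $\delta$ must vanish at zero. This gives

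$$
\bar a\,\lambda_1^*(t)=6M_1(t)-4u^0(t)=\max\{6M_1(t)-4,\ 0\}. \tag{15}
$$

For $t\in E$, (14) gives $6M_1(t)-4\in[1.82,2.06]$, as required.

For $t\notin E$, we have $M_1(t)\le0.505$, so $0\le u^0(t)<1$. The consumption vector is then a convex combination of $(\bar a,0,\dots,0)^\top\in\mathcal H$ and the interior point $0$, with positive weight on $0$. It lies in $\operatorname{int}\mathcal H$, and Proposition 1 gives $\lambda^*(t)=0$. ∎

Together, Theorems 1 and 2 determine which patterns of scarcity can persist as the horizon grows.

**Corollary 1.** (i) Let $E$ be a set of positive integers. The following are equivalent.

- There are a microgrid satisfying Assumption 1 and a state $x(0)\in X_{\max}$ such that, for all large $T$, some competitive equilibrium has exactly $E\cap\mathcal T$ as its set of scarce steps.
- The set $E$ has density zero.

(ii) For every nonnegative function $g(T)=o(T)$, the microgrid of Theorem 2 has an initial state in $X_{\max}$ from which every equilibrium has at least $g(T)$ scarce steps, for all large $T$.

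*Proof.* Part (i) follows from Theorem 1(i) and Theorem 2. For (ii), put

$$
\delta(t)=\min\Big\{1,\ t^{-1/2}+2\sup_{N\ge t}g(N)/N\Big\},
$$

which is nonincreasing with limit zero. Let $E$ be the set of times $t\ge1$ at which $\lfloor\sum_{\tau=1}^t\delta(\tau)\rfloor$ increases. Then $E$ has density zero, and for large $T$,

$$
|E\cap\mathcal T|\ge(T-1)\delta(T)-1\ge g(T).
$$

Now apply Theorem 2. ∎

**Remark 2.** If $E$ is infinite, then the last step $T-1$ is scarce for infinitely many horizons. So [1, Theorem 2] fails even if $\bar T<T$ is allowed to depend on $T$. Its proof infers from $x(0)\in X_{\max}$ and negative definiteness that the optimal states and inputs tend to zero. In our example, a trajectory that tends to zero exists, but it is costlier than one that spikes forever. The equivalence between equilibrium and welfare maximization in [1] is not affected.

**Remark 3.** The example needs the set point to lie exactly at the state limits, and it uses an exact real number in the initial state. Suppose $E$ is infinite and the lower bounds $0$ are relaxed to $-\varepsilon$. Theorem 1 then provides a decay time $\bar T(\varepsilon)$, but necessarily $\bar T(\varepsilon)\to\infty$ as $\varepsilon\to0$.

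To see this, fix $T\ge T_0$. Every limit point of the optimal inputs as $\varepsilon\to0$ is admissible for $\varepsilon=0$ and is no costlier than the optimum there. By strict convexity, it equals that optimum. So for small $\varepsilon$, formula (15) remains valid and all steps in $E\cap\mathcal T$ remain scarce.

## IV. Examples

Both examples are evaluated analytically.

### A. EV Charging

**Example 1.** Let each prosumer own a battery with $x_i(t+1)=x_i(t)+\beta_iu_i(t)\Delta$ and $h_i(u_i)=u_i\Delta$, where $\beta_i>0$ is the efficiency. Measure the state from its upper limit, and take

$$
f_i=-x_i^2-u_i^2,\qquad \Phi_i=-x_i^2 .
$$

Assume constant supplies with $0\in\operatorname{int}\mathcal H$. The set point lies at a state limit, but the states are scalar. By Theorem 1(ii) and (iii), prices vanish after a finite time for every $x(0)\in X_{\max}$. The same parts of Theorem 1 cover loads with interior set points, such as the three-dimensional loads simulated in [1].

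### B. Two-Node Microgrid (Programmable Load)

**Example 2.** Consider the feeder $0$–$1$–$2$ with $\Delta=1$, $a_1=0$ and $a_2=2$. Give the line between nodes 1 and 2 resistance $\frac12$, and set $\overline v_i=-\underline v_i=\frac32$. For a balanced injection, $Rp=(0,p_2)^\top$. Hence $D=2$ and $\bar a=\frac32$.

The injection $a-\frac D2\mathbf 1=(-1,1)^\top$ satisfies the voltage limits strictly. With the programmable load at node 1 and the functions in (12), every item of [1, Assumption 2] holds.

Let $E=\{1,4,9,\dots\}$ be the set of squares, and take

$$
s_1(t)=2^{-\operatorname{dist}(t,E)},\qquad s_2(t)=2^{-\lfloor(\log_2t)/8\rfloor}.
$$

Then $\Sigma_1(N)=O(N^{1/2})$ and $\Sigma_2(N)\ge N^{3/4}$. So (13) holds, and this is the only property of $s_2$ that the proof of Theorem 2 uses. For every sufficiently long horizon, the equilibrium behaves as follows.

- At every step that is not a positive square, both prices are zero.
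- At every positive square, node 1 consumes $\frac32$ and the upper voltage limit at node 2 binds. Node 2 curtails part of its supply, so $\lambda_2^*(t)=0$, while $1.2\le\lambda_1^*(t)\le1.4$.

Thus a price gap of fixed size keeps returning, although the load could be steered to its set point without consuming any energy.

## V. Conclusions

This paper has determined how far price decay extends in the microgrid market of [1], under constant supplies, a positive deliverable surplus, and negative definite concave utilities. If the set point can be approached at finite cost, then prices vanish after a finite time. If it can only be approached asymptotically, then scarce steps occupy a vanishing fraction of the horizon. This bound is sharp, because one fixed load with its set point at its state limits realizes every pattern of density zero.

Two questions remain open. The first is the smallest state dimension that permits recurring prices, which lies between 2 and 46. The second is whether they can occur from an initial state in the relative interior of $X_{\max}$.
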